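\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Universal Lower Bound on the Relaxation Spectra of Tree-like
Networks below and at the Percolation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the Laplacian spectra of uncorrelated tree-like networks with an
arbitrary degree distribution, at a distance $\Delta\ge0$ below the percolation
threshold. Let $N(t)$ be the fraction of the nonzero modes whose relaxation
time exceeds $t$, and let $\T=\int_0^\infty\sqrt{N(t)}\,dt$. For independent,
identically distributed bond resistances of mean one we prove that
$\T\ge\frac12(1-\Delta+\Delta^2)\Delta^{-3/2}$, with $\T=\infty$ at the
threshold. For unit or exponential resistances we also prove that
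$\T\le\Delta^{-3/2}$, so that the exponent $3/2$ is the same for all degree
distributions. In the exponential case this follows from an exact sum rule for
pairs of slow modes. For both choices of resistances we construct networks
showing that, among regular envelopes for $N(t)$, the divergence of $\T$ at the
threshold cannot be strengthened. In particular, there are critical networks
whose relaxation times have a finite second moment.
\end{abstract}

\maketitle

\section{Introduction}

Many properties of a large sparse network are controlled by the distribution
$p_k$ of its degrees. Percolation is a good example. In an uncorrelated network
a giant cluster appears when the parameter
\begin{equation}
\Delta=1-\frac{\langle k(k-1)\rangle}{\langle k\rangle}
\end{equation}
becomes negative \cite{MR,NSW}. The critical exponents, however, depend on the
tail of $p_k$. For scale-free networks, $p_k\sim k^{-\gamma}$, the exponent of
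the order parameter is $\beta=1$ if $\gamma>4$ and $\beta=1/(\gamma-3)$ if
$3<\gamma<4$ \cite{CAH}.

The dynamics of a network with bond strengths $\mu_{ij}$ is described by its
Laplacian ${\bf A}$, the matrix of the quadratic form
\begin{equation}
\mathcal{E}(f)=\sum_{\text{bonds }ij}\mu_{ij}(f_i-f_j)^2 .
\end{equation}
A nonzero eigenvalue $\lambda$ represents a mode with relaxation time
$1/\lambda$. The usual observables are linear in the averaged density
$\rho_+(\lambda)$ of these eigenvalues:
\begin{equation}
Q=\int_0^\infty d\lambda\,w(\lambda)\rho_+(\lambda).
\label{linear}
\end{equation}
In the Rouse model the weights $w=\lambda^{-1}$ and $w=\lambda^{-2}$ give the
viscosity and the first normal stress coefficient. For Erd\H{o}s-R\'enyi (ER)
graphs these diverge at the threshold as $\ln(1/\Delta)$ and $\Delta^{-3}$
\cite{BLMZ,BMZ}. Away from the threshold the ER spectrum has a Lifshitz tail,
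which was predicted in Refs.~\cite{BR,BAHZ} and proved in Ref.~\cite{KKM} for
$\Delta>0$ and in Ref.~\cite{HMT} for $\Delta<0$. The role of the smallest
degrees was analyzed in Ref.~\cite{SDM}, and spectral asymptotics are known for
critical trees with regularly varying degrees and for their continuum limits
\cite{CK,CH}. In these results the exponents or the constants depend on $p_k$.

Jasch, von Ferber and Blumen \cite{JFB} set up a replica theory for arbitrary
$p_k$ and applied it to scale-free networks with $\Delta\ge0$. They obtained
the scaling law
\begin{equation}
\rho_+(\lambda)\simeq\Delta^{\beta-1}\tilde\rho(\lambda/\Delta^{2+\beta}),
\label{JFBlaw}
\end{equation}
and they conjectured power laws $\rho_+\sim\lambda^\alpha$, with
$\alpha_1=2\gamma-5$ below the threshold and, for $3<\gamma<4$,
$\alpha_2=(4-\gamma)/(2\gamma-5)$ at it. Here we ask how much of this picture
remains when nothing is assumed about the tail of $p_k$.

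Equation (\ref{JFBlaw}) itself suggests what to look for. Consider
\begin{equation}
N(t)=\frac{2}{\langle k\rangle}\int_{0<\lambda<1/t}d\lambda\,\rho_+(\lambda),
\qquad \T=\int_0^\infty dt\,\sqrt{N(t)} .
\label{defT}
\end{equation}
Thus $N(t)$ is the fraction of the nonzero modes that are slower than $t$, and
$\T$ is the Lorentz $L^{2,1}$ norm of the relaxation times. According to
Eq.~(\ref{JFBlaw}), $N$ is of order $\Delta^{2\beta+1}$ at times of order
$\Delta^{-2-\beta}$, so that $\beta$ drops out of $\T$. We prove that this
cancellation holds for every degree distribution, with explicit constants. For
$\Delta>0$ and for both distributions of bond strengths used in
Ref.~\cite{JFB},
\begin{equation}
\frac{1-\Delta+\Delta^2}{2}\;\le\;\Delta^{3/2}\,\T\;\le\;1 .
\label{main}
\end{equation}
The lower bound holds for any distribution of strengths with
$\langle\mu^{-1}\rangle=1$, and it implies that $\T=\infty$ at $\Delta=0$.

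The upper bound is derived in Sec.~\ref{sec:sum} from a count of the pairs of
slow modes, which for exponential resistances gives an exact sum rule. To our
knowledge this sum rule and Eq.~(\ref{main}) are new even for ER graphs.
Section \ref{sec:lower} proves the lower bound, and Sec.~\ref{sec:cross}
extends the estimates to finite times. In Sec.~\ref{sec:ex} we construct
networks that mark the limits of such universal statements. All proofs work
with finite matrices and use no replicas.

\section{Random trees and their relaxation times}

Let $0<\langle k\rangle<\infty$. A vertex reached along a bond has $\xi$
further bonds, where $\Prob(\xi=k-1)=q_k=kp_k/\langle k\rangle$. With
$G_1(s)=\E s^\xi$ one has $\Delta=1-G_1'(1)$. Every law on $\{0,1,\dots\}$
occurs as the law of $\xi$, since we may take $p_k\propto q_k/k$. We assume
throughout that $\Delta\ge0$ and $q_2<1$, so that all clusters are finite.

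The resistances $r=1/\mu\in(0,\infty)$ are independent of each other and of the
graph. They have a common tail $F(y)=\Prob(r>y)$ and mean $\E r=1$. Some of the
results require in addition that
\begin{equation}
F(y+y')\le F(y)F(y')\qquad\text{for all }y,y'\ge0 .
\label{nbu}
\end{equation}
This holds for unit strengths. It holds with equality for exponential
resistances, which correspond to the distribution $D(\mu)=\mu^{-2}e^{-1/\mu}$
of Refs.~\cite{BAHZ,JFB}. Integrating Eq.~(\ref{nbu}) over $y$ and $y'$ gives
$\E r^2\le2$.

A \emph{branch} $B$ is a Galton-Watson tree with offspring number $\xi$. Its
root $o$ carries one more bond, the \emph{stem}. For $v\in B$ let $B_v$ consist
of $v$ and its descendants, and let $r_v$ be the resistance of the stem of
$B_v$. Generation $j$ contains on average $(1-\Delta)^j$ vertices. Hence, for
$\Delta>0$ and any function $X\ge0$,
\begin{equation}
\E\sum_{v\in B}X(B_v,r_v)=\frac1\Delta\,\E X(B,r),
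\qquad\text{in particular}\quad \E|B|=\frac1\Delta .
\label{first}
\end{equation}

For a quantity $X(S)$ attached to a cluster $S$, we write
$[X]=(2/\langle k\rangle)\langle X(S)/|S|\rangle$ for its amount per bond. Here
$\langle\cdot\rangle$ averages over the cluster of a random vertex. Given $S$,
this vertex is uniformly distributed in $S$ \cite{JFB,AL}. A sum over all
directed bonds $e$, divided by $|S|$, may therefore be replaced by the sum over
the bonds leaving that vertex. This gives
\begin{equation}
\Big[\sum_{e}X(S,e)\Big]=2\,\E X(S_0,e_0),
\label{transport}
\end{equation}
where $S_0$ consists of two independent branches $B$ and $B'$ with a common
stem $e_0$, directed from $B$ to $B'$. We say that $B$ lies \emph{behind} $e_0$
and $B'$ \emph{ahead} of it.

Let $n=n(S,t)$ be the number of eigenvalues of $S$ in $[0,1/t)$, including the
zero mode. Then
\begin{equation}
N(t)=[n-1]=\E\,\frac{n(S_0,t)-1}{|S_0|-1},
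\qquad\text{and we define}\quad N_2(t)=\Big[\binom n2\Big]\ge N(t).
\label{defN}
\end{equation}
Both functions are nonincreasing and right-continuous.

The number $n$ is the \emph{index} of the form
$\mathcal{E}(f)-t^{-1}\sum_vf_v^2$, that is, the largest dimension of a
subspace on which the form is negative definite. We regard a bond as a segment
of length $r$. Any of its points may be inserted as a massless vertex, which
enters $\mathcal{E}$ but not $\sum_vf_v^2$. This leaves the index unchanged,
because minimizing over the new variable restores the old form. To \emph{pin} a
point means to impose $f=0$ there. Each pin lowers the index by zero or one.

If a branch is pinned on its stem at a distance $y$ from the root, its
Laplacian has the inverse
\begin{equation}
\Gamma_y=y\,\one_B\one_B^T+\sum_{v\ne o}r_v\one_{B_v}\one_{B_v}^T .
\label{Gamma}
\end{equation}
Indeed, a unit current injected at one vertex raises the potential of another
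by the length of the common part of their paths to the pin. The index
$d(y,t)$ of the pinned branch is the number of eigenvalues of $\Gamma_y$ that
exceed $t$. This remains true for $y=0$, where the root itself is pinned.

Finally, we use the ghost field of percolation theory \cite{AB}. For $x>0$,
mark the vertices independently with probability $h=1-e^{-x}$. A branch is free
of marks with probability $\phi=\phi(x)=\E e^{-x|B|}$, and
$\phi=e^{-x}G_1(\phi)$. This is the function $\phi_0$ of Ref.~\cite{JFB}.
Conditioned on being free of marks, $B$ is again a Galton-Watson tree. Its
generating function and its distance from the threshold are
\begin{equation}
G_{1,x}(s)=\frac{e^{-x}G_1(\phi s)}{\phi},\qquad
\Delta_x=1-e^{-x}G_1'(\phi)>0 .
\label{tilt}
\end{equation}
Let $N_x$ be the function $N$ of this conditioned ensemble. By
Eq.~(\ref{defN}),
\begin{equation}
N(t)=\phi^2N_x(t)+N_*(t),
\label{split}
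\end{equation}
where $N_*\ge0$ is the contribution of the clusters that contain a mark.

\section{Derivation of the sum rule}
\label{sec:sum}

\subsection{Pairs of slow modes in a single cluster}

Fix $t>0$. The matrix $\Gamma_y-\Gamma_0$ has rank one and increases with $y$.
Hence $d(y,t)$ rises at most once as $y$ grows, and then by one. There is thus
a number $z=z(B,t)\in[0,\infty]$ with
\begin{equation}
d(y,t)-d(0,t)=\one\{z<y\}.
\label{jump}
\end{equation}
If $z$ is finite, then by continuity $t$ is an eigenvalue of $\Gamma_z$.

Now let $S$ be a finite tree with at least one bond. For each directed bond we
compute $z$ for the branch behind it. If $z<r$, we place a \emph{node} on the
bond at distance $z$ from its tail, pointing in the direction of the bond.
Pinning the root of a branch separates it into the pinned branches of its
children. Induction with Eq.~(\ref{jump}) therefore gives
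\begin{equation}
d(y,t)=\one\{z(B,t)<y\}+\sum_{v\ne o}\one\{z(B_v,t)<r_v\}.
\label{sturm}
\end{equation}
In words, the index of a pinned branch is the number of its nodes that point
toward the pin. This is the known form of Sturm's counting on trees
\cite{Berk,JT}. We shall use it for all positions of the pin at once.

We exclude the finitely many $t$ for which $1/t$ is an eigenvalue of $S$, or
$t$ is an eigenvalue of $\Gamma_0$ or $\Gamma_r$ for some directed bond. All
nodes then lie in the interior of bonds. They also lie at distinct points. For
if two opposite nodes coincided, the tree pinned there would have two
independent eigenvectors with eigenvalue $1/t$, one on each side. A combination
of them would send no net current into the pin, and would be an eigenvector
of $S$.

The nodes cut $S$ into connected \emph{regions}. For a point $a$ that is not a
node, let $U(a)$ be the number of nodes pointing toward $a$. This number is
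constant on each region. If $a$ is interior to a bond, Eq.~(\ref{sturm})
applied to both sides shows that $U(a)$ is the index of $S$ pinned at $a$.
Hence $U$ takes only the values $n-1$ and $n$, and we call the corresponding
regions \emph{low} and \emph{high}. Crossing a node in its own direction raises
$U$ by one. Thus every node points from a low region into a high region.

To count the low regions, fix $a$. Each region not containing $a$ has exactly
one boundary node that separates it from $a$, and each node arises in this way
from exactly one region. The node points toward $a$ precisely when the region
is low. So there are $U(a)$ low regions not containing $a$. Whether $a$ lies in
a low or a high region, it follows that there are exactly $n$ low regions.

We say that two nodes \emph{face} each other if each points toward the other.
The path between two different low regions leaves them through two facing
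nodes. Conversely, the low regions immediately behind two facing nodes are
different, and their connecting path leaves them through these nodes. We
conclude that
\begin{equation}
\#\{\text{unordered pairs of facing nodes}\}=\binom n2 .
\label{pairs}
\end{equation}

\subsection{Average over the ensemble}

Let $\Delta>0$. By Eqs.~(\ref{first}) and (\ref{sturm}), the probability that a
directed bond carries a node is
\begin{equation}
\nu(t)=\Prob(z<r)=\E F(z)=\Delta\,\E\,d(r,t).
\label{defnu}
\end{equation}
The last form shows that $\nu$ is nonincreasing and right-continuous.
Integrating Eq.~(\ref{jump}) over $t$ gives the trace formula for a
perturbation of rank one,
\begin{equation}
\int_0^\infty dt\,\one\{z<y\}={\rm Tr}\,\Gamma_y-{\rm Tr}\,\Gamma_0=y|B|,
\qquad\text{whence}\quad \int_0^\infty dt\,\nu(t)=\frac1\Delta .
\label{trace}
\end{equation}

By Fubini's theorem, for almost every $t$ Eq.~(\ref{pairs}) holds with
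probability one. We average it by means of Eq.~(\ref{transport}), where the
factor $2$ cancels because each pair is counted from both of its nodes. A node
in the direction of $e_0$ occurs with probability $\nu$. It faces all nodes of
$B'$ that point toward the root of $B'$. Their number is independent of $(B,r)$
and has mean $(\Delta^{-1}-1)\nu$. In addition, the bond $e_0$ itself carries a
facing pair if $z+z'<r$, where $z'=z(B',t)$. Hence, for almost every $t$,
\begin{equation}
N_2(t)=\Big(\frac1\Delta-1\Big)\nu(t)^2+\E F(z+z').
\label{master}
\end{equation}

Under Eq.~(\ref{nbu}) the last term is at most $\nu^2$, with equality for
exponential resistances. By right-continuity the resulting relations hold for
all $t$. Their square roots are integrated by Eq.~(\ref{trace}).

For general resistances we use $F(z+z')\le\sqrt{F(z)F(z')}$, which gives
$\sqrt N\le\nu/\sqrt\Delta+\E\sqrt{F(z)}$. By Eq.~(\ref{trace}), the map
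$t\mapsto z$ carries $dt$ to the measure $|B|\,dy$ on $[0,\infty)$. The last
term therefore integrates to $J/\Delta$, where
$J=\int_0^\infty\sqrt{F(y)}\,dy$. The finiteness of $J$ is necessary for that
of $\T$, since isolated bonds alone give $N(t)\ge q_1^2F(2t)$, and $q_1>0$.

\subsection{Long times}

For exponential resistances the difference between $N_2$ and $N$ becomes
negligible at long times. To see this, consider two facing nodes $a$ and $a'$.
Let $j$ and $j'$ be the numbers of low regions behind them, and let $M$ be the
part of $S$ that lies ahead of both. By the correspondence between regions and
nodes, $j-1$ nodes lie strictly behind $a$ and point toward it. The part behind
$a$, pinned at $a$, thus has index $j-1$. Pinning both nodes gives
\begin{equation}
n-2\le(j-1)+(j'-1)+n_M,
\label{middle}
\end{equation}
where $n_M$ is the index of $M$ pinned at $a$ and $a'$.

Let $V$ be the number of vertices of $M$ times its total length. By the
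Cauchy-Schwarz inequality, pinned functions on $M$ obey
$\sum_vf_v^2\le V\mathcal{E}(f)$, so $n_M=0$ if $V\le t$. Equation
(\ref{middle}) then shows that $M$ contains no low region. It is therefore a
single high region, bounded by $a$ and $a'$. Such regions are the edges of a
forest on the $n$ low regions, so at most $n-1$ facing pairs have $V\le t$.

We count these pairs as in Eq.~(\ref{master}). Given a node and everything
behind it, the rest of its bond is again exponential with mean one. For pairs
whose connecting path contains $L\ge1$ vertices, the law $\Prob_L$ of $M$ is
therefore independent of $t$. Pairs on a single bond have $V=0$. Hence
\begin{equation}
N(t)\ge\nu(t)^2\Big\{1+\sum_{L\ge1}(1-\Delta)^L\,\Prob_L(V\le t)\Big\},
\end{equation}
for almost every $t$ and then, by right-continuity, for all $t$. The expression
in braces tends to $1/\Delta$ as $t\to\infty$. We collect the results of this
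section.

\begin{theorem}\label{thm:sum}
Let $p_k$ be any degree distribution with $\Delta>0$, and let $\E r=1$.

(a) For exponential resistances, $N_2(t)=\nu(t)^2/\Delta$ and
\begin{equation}
\int_0^\infty dt\,\sqrt{N_2(t)}=\Delta^{-3/2}.
\label{sumrule}
\end{equation}
Moreover, $N(t)/N_2(t)\to1$ as $t\to\infty$.

(b) Under Eq.~(\ref{nbu}), $N(t)\le\nu(t)^2/\Delta$ and $\T\le\Delta^{-3/2}$.

(c) For arbitrary resistances, $\T\le\Delta^{-3/2}+J/\Delta$, and $\T$ is
finite if and only if $J$ is.
\end{theorem}

\section{Lower bound for arbitrary bond strengths}
\label{sec:lower}

Let $\Delta>0$. For a directed bond let $\tau$ be the largest eigenvalue of
$\Gamma_{r/2}$, which is the longest relaxation time of the branch behind the
bond when its midpoint is pinned. We call the directed bond \emph{slow} if
$\tau>t$, and we set $u=\Prob(\tau>t)$. If a slow bond lies behind $e$ and
points toward it, then $e$ is slow too, as one sees by extending a test
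function by zero. A slow bond with no such predecessor is called
\emph{minimal}. The probability of being minimal is
\begin{equation}
u-\{1-G_1(1-u)\}\ge\Delta u ,
\label{minimal}
\end{equation}
where we used the convexity of $G_1$.

Let $\mathcal{L}$ be the set of minimal bonds of $S$ whose reversal is slow.
The parts of $S$ behind the midpoints of these bonds are pairwise disjoint.
Indeed, if two of them overlapped, then one of the bonds, say $e'$, would lie
behind the other one, $e$. Either $e'$ or its reversal would point toward $e$.
Both are slow, which contradicts the minimality of $e$.

Each of these disjoint parts supports a function on which the form is negative,
so $n\ge|\mathcal{L}|$. If $\mathcal{L}$ is not empty, some bond is slow in
both directions, and $n\ge2$. In all cases $n-1\ge|\mathcal{L}|/2$. By
Eq.~(\ref{transport}), $N(t)$ is then at least the probability that $e_0$ is
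minimal and its reversal is slow. Given the resistance $r$ of $e_0$, these
events are independent, and their probabilities are nondecreasing in $r$. Two
nondecreasing functions of $r$ are nonnegatively correlated. With
Eq.~(\ref{minimal}) this gives
\begin{equation}
N(t)\ge\Delta\,\Prob(\tau>t)^2,
\qquad\text{and hence}\quad \T\ge\sqrt\Delta\;\E\tau .
\label{pointlower}
\end{equation}

It remains to bound $\E\tau$. We insert the constant vector in the Rayleigh
quotient of $\Gamma_{r/2}$, average over the resistances, and write
$1/|B|=\int_0^\infty e^{-x|B|}dx$. The result is
\begin{equation}
\E\tau\ge\int_0^\infty dx\,\Big\{W(x)-\frac12\phi''(x)\Big\},\qquad
W(x)=\E\Big(e^{-x|B|}\sum_{v\in B}|B_v|^2\Big).
\end{equation}
For $x>0$ the function $W$ is finite. Separating the root from the branches of
its children gives $W=\phi''+(1-\Delta_x)W$, that is, $W=\phi''/\Delta_x$.

Next we set $\chi=-\phi'(x)$, which decreases from $1/\Delta$ to $0$ as $x$
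grows. Differentiating $\phi=e^{-x}G_1(\phi)$ yields $\chi=\phi/\Delta_x$. Thus
$1/\Delta_x\ge\max(\chi,1)$. If we take $\chi$ as the variable of integration,
the degree distribution disappears:
\begin{equation}
\E\tau\ge\int_0^{1/\Delta}d\chi\,\Big\{\max(\chi,1)-\frac12\Big\}
=\frac{1-\Delta+\Delta^2}{2\Delta^2}.
\end{equation}

For $\Delta=0$ we apply this result to the conditioned ensemble of
Eq.~(\ref{tilt}). Since $1-\Delta_x+\Delta_x^2\ge3/4$, Eq.~(\ref{split}) gives
$\T\ge\frac38\phi\,\Delta_x^{-3/2}$. As $x\to0$ we have $\phi\to1$ and
$\Delta_x\to0$. This completes the proof of the lower bound.

\begin{theorem}\label{thm:lower}
For every degree distribution with $\Delta>0$ and every distribution of
resistances with $\E r=1$,
\begin{equation}
\T\ge\frac{1-\Delta+\Delta^2}{2}\,\Delta^{-3/2}\ge\frac38\,\Delta^{-3/2}.
\end{equation}
If instead $\Delta=0$ and $q_2<1$, then $\T=\infty$.
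\end{theorem}

In particular, if $\rho_+\sim\lambda^\alpha$ for small $\lambda$, then
$\alpha\le1$ at the threshold. Under Eq.~(\ref{nbu}), Theorem \ref{thm:sum}
gives $\alpha>1$ below it. The exponents $\alpha_2$ and $\alpha_1$ of
Ref.~\cite{JFB} approach this border from its two sides as $\gamma\to3$.

\section{Crossover for arbitrary degree distributions}
\label{sec:cross}

We now assume Eq.~(\ref{nbu}), allow $\Delta\ge0$, and consider the partial
integral $\T(t)=\int_0^t\sqrt{N(s)}\,ds$. With each $x>0$ we associate the time
\begin{equation}
t_x=\frac{1}{\theta\,\Delta_x^2},\qquad \theta=1-\phi(x).
\label{deftx}
\end{equation}
It decreases continuously from $\infty$ to $1$ as $x$ grows. Expanding
$G_1(1)=1$ around $\phi$ and dropping the nonnegative terms beyond second order
gives
\begin{equation}
h+\frac12e^{-x}G_1''(\phi)\,\theta^2\le\theta\Delta_x .
\label{taylor}
\end{equation}

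We first need a second moment, valid for any ensemble with $\Delta>0$. By
Eqs.~(\ref{Gamma}) and (\ref{jump}),
\begin{equation}
\int_0^\infty dt\,t\,\one\{z<y\}=\frac12{\rm Tr}(\Gamma_y^2-\Gamma_0^2)
=\frac12y^2|B|^2+y\sum_{v\ne o}r_v|B_v|^2 .
\end{equation}
Differentiating $\phi=e^{-x}G_1(\phi)$ twice and letting $x\to0$ gives
$\E|B|^2=(2-\Delta)\Delta^{-2}+G_1''(1)\Delta^{-3}$. With Eq.~(\ref{first}) and
$\E r^2\le2$ we obtain
\begin{equation}
\int_0^\infty dt\,t\,\nu(t)\le\frac{\E|B|^2}{\Delta}
\le\frac{2}{\Delta^3}+\frac{G_1''(1)}{\Delta^4}.
\label{second}
\end{equation}

For the conditioned ensemble, Eq.~(\ref{taylor}) shows that
$G_{1,x}''(1)\le2\phi\Delta_x/\theta$. The right-hand side of
Eq.~(\ref{second}) is then at most $2t_x/\Delta_x$. By Theorem
\ref{thm:sum}(b), the integral of $\sqrt{N_x}$ over $t>10t_x$ is at most
$\frac15\Delta_x^{-3/2}$. Theorem \ref{thm:lower}, the monotonicity of $N_x$
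and Eq.~(\ref{split}) now give
\begin{equation}
\T(t_x)\ge\frac{\phi}{10}\int_0^{10t_x}dt\,\sqrt{N_x(t)}
\ge\frac{\phi}{10}\Big(\frac38-\frac15\Big)\Delta_x^{-3/2}.
\label{crosslow}
\end{equation}

For the opposite bound we must estimate $N_*$. If a cluster contains $m\ge1$
marks, we pin all of them. Then $n-1\le m-1+n_{\rm pin}$, where $n_{\rm pin}$
is the index of the pinned cluster. The number $m-1$ is at most the number of
directed bonds with a marked tail and a mark ahead. By Eqs.~(\ref{transport})
and (\ref{taylor}), it contributes at most $2h\theta\le2\theta^2\Delta_x$
to $N_*$.

The integral of $n_{\rm pin}$ over all $t$ is the trace of the inverse of the
pinned Laplacian. This is the sum, over the unmarked vertices, of their
effective resistances to the set of marks. For a directed bond with a mark
ahead, let $R$ be the resistance between its tail and the marks ahead, and let
$\bar R$ be the mean of $R$ given that such marks exist. Every unmarked vertex
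is the tail of at least one such bond, and discarding the other bonds at the
tail can only raise the resistance. The trace per bond is therefore at most
$2\theta\bar R$.

The mean $\bar R$ is finite, because the nearest mark lies in generation $j$ or
later with probability at most $e^{-xj}$. Given a mark ahead, with probability
$1-\Delta_x$ the head of the bond is unmarked and exactly one of its children
leads to marks. Then $R=r+R_1$. Otherwise the head is marked, and $R=r$, or at
least two children lead to marks, and
$R\le r+R_1R_2/(R_1+R_2)\le r+(R_1+R_2)/4$. Each $R_i$ has conditional mean
$\bar R$. Thus
\begin{equation}
\bar R\le1+(1-\Delta_x)\bar R+\frac12\Delta_x\bar R,
\qquad\text{so that}\quad \bar R\le\frac{2}{\Delta_x}.
\end{equation}

Altogether
$\int_0^{t_x}N_*\,dt\le2\theta^2\Delta_xt_x+4\theta/\Delta_x=6\theta/\Delta_x$.
The Cauchy-Schwarz inequality turns this into
$\int_0^{t_x}\sqrt{N_*}\,dt\le\sqrt6\,\Delta_x^{-3/2}$. By Theorem
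\ref{thm:sum}(b), the first term of Eq.~(\ref{split}) adds at most
$\Delta_x^{-3/2}$. Together with Eq.~(\ref{crosslow}) this proves the following
crossover law.

\begin{theorem}\label{thm:cross}
Let $\Delta\ge0$ and $q_2<1$, and let the resistances have mean one and obey
Eq.~(\ref{nbu}). Then for every $x>0$
\begin{equation}
\frac{\phi(x)}{60}\le\Delta_x^{3/2}\,\T(t_x)\le\frac72 .
\label{cross}
\end{equation}
\end{theorem}

For all times with $\phi(x)\ge1/2$, and so for all sufficiently long times, the
function $G_1$ thus determines $\T(t)$ to within absolute constants.

As a check, take $\Delta=0$ and $p_k\sim k^{-\gamma}$ with $3<\gamma<4$, and
let $\asymp$ denote equality up to bounded factors. Then
$\Delta_x\asymp\theta^{\gamma-3}$ and $t_x\asymp\theta^{5-2\gamma}$, so
$\T(t)\asymp t^\sigma$ with $\sigma=3(\gamma-3)/(4\gamma-10)>0$. Since $N$ is
monotone, $N(t)\asymp t^{2\sigma-2}=t^{-1-\alpha_2}$, in agreement with
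Ref.~\cite{JFB}.

\section{Examples and limits of universality}
\label{sec:ex}

\subsection{The amplitude}

Both bounds in Eq.~(\ref{main}) are attained at $\Delta=1$, where all bonds are
isolated and $N(t)=F(2t)$. Unit resistances give $\T=1/2$, and exponential ones
give $\T=1$. We now show that, for unit resistances, $\Delta^{3/2}\T$ has no
universal limit as $\Delta\to0$ either.

Take first the linear chains, $G_1(s)=\Delta+(1-\Delta)s$. There are
$\Delta^2(1-\Delta)^{j-1}$ chains of length $j$ per bond, with nonzero
eigenvalues $4\sin^2\{\pi i/(2j+2)\}$, $1\le i\le j$. For $t>1/4$ and
$\omega=2\arcsin\{1/(2\sqrt t)\}$ this gives
$N(t)=\Delta\sum_{i\ge1}(1-\Delta)^{\lfloor\pi i/\omega\rfloor-1}$. We set
$t=s/\Delta^2$. The inequality $\pi/\omega\ge2\sqrt t$ justifies dominated
convergence, and
\begin{equation}
\lim_{\Delta\to0}\Delta^{3/2}\T
=\int_0^\infty\frac{ds}{(e^{\pi\sqrt s}-1)^{1/2}}
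=\frac{4\ln2}{\pi}\approx0.88 .
\label{chain}
\end{equation}

Take next hubs of widely separated degrees. Start from an ensemble with
quantities $\Delta',\nu',\T'$, and let $0<\Delta''<\Delta'$. We move the
probability $(\Delta'-\Delta'')/K$ from $\xi=0$ to $\xi=K$, which is possible
because $\Prob(\xi=0)\ge\Delta'$. The new ensemble is at distance $\Delta''$
from the threshold. As $K\to\infty$, the probability of each finite branch
tends to its old value, so the law of $B$ converges in total variation. By
Eqs.~(\ref{defN}) and (\ref{defnu}), $N$ and $\nu$ converge uniformly. We split
the integral $\T$ at a time $t$ and apply Theorem \ref{thm:sum}(b) and
Eq.~(\ref{trace}) to its tail:
\begin{equation}
\limsup_{K\to\infty}\T\le\T'+\frac1{\sqrt{\Delta''}}
\Big(\frac1{\Delta''}-\int_0^tds\,\nu'(s)\Big)
\;\xrightarrow{t\to\infty}\;
\T'+\frac1{\sqrt{\Delta''}}\Big(\frac1{\Delta''}-\frac1{\Delta'}\Big).
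\end{equation}
We begin at $\Delta'=1$, where $\T'\le1$, and repeat this in many small steps.
The increments form a Riemann sum. The infimum over all degree distributions
with a given $\Delta$ therefore obeys
\begin{equation}
\inf\T\le1+\int_1^{1/\Delta}d\chi\,\sqrt\chi=\frac13+\frac23\,\Delta^{-3/2}.
\label{hubs}
\end{equation}
Hence for unit resistances and $\Delta\to0$ the best lower constant in
Eq.~(\ref{main}) lies in $[1/2,2/3]$, and the best upper constant lies in
$[4\ln2/\pi,1]$. In particular, no analogue of the identity (\ref{sumrule})
holds for $N$ itself in this limit.

\subsection{Subcritical networks with many slow modes}

In the remaining examples we prescribe the tail of $\xi$. Let $a_j>0$ be
nonincreasing and summable, so that $ja_j\to0$. For large $j_0$ we may set
$\Prob(\xi\ge j)=a_j$ for $j\ge j_0$, and these values contribute arbitrarily
little to $\E\xi$. Atoms at $0$ and $1$ then complete the law to one with any
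prescribed $\Delta\in[0,1)$.

Let $g>0$ be nonincreasing and integrable on $[1,\infty)$, and let
$0<\Delta<1$. Since $\tau\ge r|B|/2\ge r(1+\xi)/2$, Eq.~(\ref{pointlower})
gives
\begin{equation}
\sqrt{N(t)}\ge c\,\Prob(\xi\ge2t),\qquad c=\sqrt\Delta\;\Prob(r\ge1)>0 .
\end{equation}
The choice $a_j=c^{-1}g\big((j-1)/2\big)$ yields $\sqrt{N(t)}\ge g(t)$ for all
large $t$.

\subsection{Critical networks with few slow modes}

Assume Eq.~(\ref{nbu}), let $\Delta=0$, and let $\xi$ be unbounded. For a given
$t\ge1$ we call a vertex a hub if its degree exceeds $t+1$, and we set
\begin{equation}
b=\Prob(\xi>t),\qquad \delta=\E\big(\xi\,\one\{\xi>t\}\big)>0 .
\end{equation}
We cut the clusters into pieces by replacing each hub with separate leaves, one
for each of its bonds. Seen from a bond, the pieces are the clusters of the
ensemble with offspring number $\xi\one\{\xi\le t\}$. This ensemble is at
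distance $\delta$ from the threshold. Let $\hat\nu$ be its node probability at
time $t$. By Theorem \ref{thm:sum}(b), the clusters without hubs contribute at
most $\hat\nu^2/\delta$ to $N(t)$.

Consider a cluster with $H\ge1$ hubs, and let $H_P\ge1$ be the number of hubs
on the piece $P$. Since the cluster is a tree, $H-1=\sum_P(H_P-1)$. Pinning the
hubs therefore gives
\begin{equation}
n-1\le\sum_P\Big\{\binom{H_P}{2}+n_{\rm pin}(P)\Big\}.
\end{equation}
Here $n_{\rm pin}(P)$ is at most the index of $P$ pinned at any single one of
its hubs. By Eq.~(\ref{transport}), the number of directed bonds leaving a hub
is $2b$ per bond. Each of them is the stem of a truncated branch. By
Eqs.~(\ref{first}) and (\ref{defnu}), this branch contains on average
$b/\delta$ hubs and has mean index $\hat\nu/\delta$. Thus
\begin{equation}
N(t)\le\frac{\hat\nu^2+b^2+2b\hat\nu}{\delta}=\frac{(\hat\nu+b)^2}{\delta}.
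\end{equation}
The node probability is nonincreasing in time, so Eq.~(\ref{second}) gives
$\hat\nu\le2t^{-2}\delta^{-4}\{2+\E(\xi^2\one\{\xi\le t\})\}$. We arrive at
\begin{equation}
\sqrt{N(t)}\le\frac{4+2\,\E\min(\xi,t)^2}{t^2\,\delta^{9/2}} .
\label{crit}
\end{equation}

Now let $g>0$ be nonincreasing on $[1,\infty)$, with $t^{3/2}g(t)$
nondecreasing and $\int g=\infty$. We may assume $g\le1/t$, because
$\min(g,1/t)$ has the same properties. Indeed, its integral over $[t/2,t]$ is
at least $1/2$ whenever $g(t)\ge1/t$, and if this inequality fails for all
large $t$, the minimum eventually equals $g$. We define
\begin{equation}
I(t)=1+\int_1^tds\,g(s),\qquad a(t)=g(t)\,I(t)^{-5/4}.
\end{equation}
The function $a$ is nonincreasing, and $\int_t^\infty a=4I(t)^{-1/4}$. We take
a law with $\Delta=0$ and $\Prob(\xi\ge j)=a(j)$ for $j\ge j_0$, choosing $j_0$
so large that $I(j_0)\ge5$. For $t\ge j_0$,
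\begin{equation}
\delta\ge\sum_{j>t}a(j)\ge4I(t+1)^{-1/4}\ge I(t)^{-1/4}.
\end{equation}
In the same range $t^{1/4}I^{-5/4}$ is nondecreasing, since $g/I\le1/(5t)$.
Hence $t^{7/4}a(t)$ is nondecreasing. It follows that $t^2a(t)\to\infty$ and
\begin{equation}
\E\min(\xi,t)^2\le j_0^2+2\int_{j_0}^tds\,s\,a(s)\le j_0^2+8t^2a(t).
\end{equation}
Equation (\ref{crit}) now gives $\sqrt N=O(aI^{9/8})=O(gI^{-1/8})=o(g)$. The
two constructions establish the following converse of Theorems \ref{thm:sum}
and \ref{thm:lower}.

\begin{theorem}\label{thm:test}
Let the resistances have mean one and obey Eq.~(\ref{nbu}), and let $g>0$ be
nonincreasing on $[1,\infty)$.

(a) If $\int g<\infty$, then for every $0<\Delta<1$ some degree distribution
with this $\Delta$ has $N(t)\ge g(t)^2$ for all large $t$.

(b) If $\int g=\infty$ and $t^{3/2}g(t)$ is nondecreasing, then some degree
distribution with $\Delta=0$ has $N(t)\le g(t)^2$ for all large $t$.
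\end{theorem}

\subsection{Linear observables}

Take $g(t)=1/\{t(2+\ln t)\}$ in Theorem \ref{thm:test}(b). The resulting
critical network has $\int tN(t)\,dt<\infty$, that is,
\begin{equation}
\int_0^\infty d\lambda\,\lambda^{-2}\rho_+(\lambda)<\infty
\qquad\text{at }\Delta=0 .
\label{gel}
\end{equation}
Both the Rouse viscosity and the first normal stress coefficient of this
network are finite at the gel point.

No other monotone weight in Eq.~(\ref{linear}) detects the threshold either.
Let $w\ge0$ be finite and nonincreasing on $(0,\infty)$, and suppose that $Q$
is finite for all degree distributions with $\Delta>0$. We claim that
$w=O(\lambda^{-2})$ as $\lambda\to0$. Otherwise there are times
$1\le t_j\to\infty$ with $w(1/t_j)\ge j^4t_j^2$. Theorem \ref{thm:test}(a),
applied to $g(t)=\sum_jj^{-2}t_j^{-1}\one\{t\le t_j\}$, then gives a
subcritical network with $w(1/t_j)N(t_j)\ge1$ for all large $j$. The part of
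$Q$ coming from $\lambda<1/t_j$ does not tend to zero, so $Q=\infty$, a
contradiction. The claim and Eq.~(\ref{gel}) show that $Q$ is finite for some
critical network as well.

\section{Conclusions}

We have determined a part of the scaling theory of Ref.~\cite{JFB} that needs
no assumption on the tail of the degree distribution. For unit or exponential
resistances, the quantity $\T$ of Eq.~(\ref{defT}) lies between
$\frac38\Delta^{-3/2}$ and $\Delta^{-3/2}$ in every subcritical ensemble. The
spectrum alone thus fixes $\Delta$ to within a factor $(8/3)^{2/3}<2$. For
exponential resistances the number of pairs of slow modes obeys the exact sum
rule (\ref{sumrule}).

At the threshold $\T$ diverges for every degree distribution with finite
clusters and for all resistances of mean one. Under Eq.~(\ref{nbu}), and among
the regular envelopes of Theorem \ref{thm:test}, this integral test cannot be
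improved. Nor can it be replaced by a linear observable with a nonincreasing
weight.

Our statements concern the integrated density of states, and they do not cover
$\Delta<0$. We have also not determined the best constants for $\Delta\to0$. It
remains open whether the values $2/3$ and $4\ln2/\pi$ in Eqs.~(\ref{hubs}) and
(\ref{chain}) are the extreme ones.

\end{document}
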